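# How Many Compliers Does Outlier Removal Need? Sharp Bounds for a Normal IV Model with a Binary Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variables regressions are often re-estimated after deleting observations whose standardised residuals exceed a cut-off $c$. Jiao (2026) justifies iterating this step when the first stage error is continuous and independent of the instruments. We determine how far that theory extends to a binary regressor with unrestricted selection. The model has an intercept, a constant effect, a normal error, and one independent scalar instrument with finite variance. Outliers beyond the cut-off occur with a small probability, at most $\epsilon$, that does not depend on the instrument. The worst case depends on whether the guaranteed complier share $\pi$ exceeds $\pi_c=\mathsf P(\chi^2_3>c^2)$, which is $0.279$ at $c=1.96$. First, above this threshold, suitably initialised iterated trimming is uniformly root-$n$ consistent. For a binary instrument it reaches the exact asymptotic minimax risk as its cut-off increases to $c$. Second, at or below the threshold the effect is not identified, however small $\epsilon>0$ is, and we find the minimax bias to first order in $\epsilon$. Third, for every share strictly below the threshold there is a model without outliers in which the iteration, started from two stage least squares, is inconsistent.

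**JEL Classification:** C13, C26.

**Keywords:** Trimmed 2SLS; Compliers; Identification; Minimax risk; Huber-skip estimator.

## 1 Introduction

A researcher who suspects outliers will often delete the observations with large residuals and run two stage least squares (2SLS) again. Jiao (2026) supplies an asymptotic theory for this practice and recommends iterating it. In that theory the iterates stay root-$n$ consistent. With normal errors and the cut-off $1.96$, their limit has 72% of the efficiency of 2SLS, whatever the fixed, non-zero first stage coefficient.

The theory assumes a continuous first stage error that is independent of the instruments. This excludes binary regressors, including the democracy indicator of Acemoglu et al. (2019) to which it is applied. The restriction matters because a binary treatment effect is estimated from the compliers. Their errors need not resemble those of the population, and trimming may remove many of them.

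We ask what can be guaranteed from the size of the first stage alone. The model has an intercept, one binary regressor with a constant effect, one scalar instrument, and an independent standard normal error with density $f$. A small fraction of outliers, the same at every value of the instrument, may lie beyond $c$ standard deviations. We give three results, all governed by the threshold
$$\pi_c=\mathsf P(\chi_3^2>c^2).$$

First, suppose the complier share is at least $\pi>\pi_c$. Then iterated trimming, with a suitable start and a cut-off just below $c$, works uniformly over all selection mechanisms. Its guaranteed efficiency approaches
$$\frac{(1-\pi_c/\pi)^2}{1-\pi_c}.$$
For a binary instrument, no estimator has a better guarantee. At $c=1.96$ this efficiency is 72% under full compliance, 27% when $\pi=0.5$, and below 1% when $\pi=0.3$.

Second, suppose $\pi\le\pi_c$. We construct two models with different effects and exactly the same distribution of the data, using an arbitrarily small fraction of outliers. Hence no other method can lower the threshold. For an outlier fraction of at most $\epsilon$, the minimax bias is $\epsilon/f(k_\pi)+O(\epsilon^2)$ standard deviations, where $\mathsf P(\chi_3^2>k_\pi^2)=\pi$. The same formula holds when outliers may lie anywhere. Thus knowing that outliers lie beyond the cut-off removes the bias above the threshold, and has no first order value at or below it.

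Third, for every $\pi<\pi_c$ we give a model with no outliers in which 2SLS is root-$n$ consistent but the iteration started from it is inconsistent. This does not contradict Jiao's theorems. It shows that their first stage assumption cannot be replaced by instrument relevance.

Several ingredients are known. The contraction approach to iterated trimming comes from Johansen and Nielsen (2013) and Jiao (2026). Compliers and their densities are due to Imbens and Angrist (1994) and Imbens and Rubin (1997). Collins (1976) studied location models with a normal centre and arbitrary tails, and the efficiency of the skipped mean among redescending location estimators is classical (Hampel et al., 1986). Bounding bias by overlapping contamination neighbourhoods, and variance by least favourable information, are ideas of Huber (1964).

The closest IV work concerns quantile models. There the rank condition depends on outcome densities, and on complier densities in particular (Chernozhukov and Hansen, 2005; Wüthrich, 2020). Kaido and Wüthrich (2021) give Jacobian conditions under which the associated iterations contract. These are conditions on a given distribution, whereas ours is a sharp condition on the first stage alone. Robust IV procedures are developed by Krasker and Welsch (1985), Sølvsten (2020), and Klooster and Zhelonkin (2024), among others. To our knowledge, the threshold and the two minimax formulas are new.

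§2 gives the model and procedures, and §3 the main results. §4 states the auxiliary results and §5 concludes. The proofs are in Appendices A and B.

## 2 Model and robust procedures

### 2.1 Model

A clean observation satisfies
$$y=\alpha+\beta x+\sigma u,\qquad x\in\{0,1\},\qquad u\sim\mathsf N(0,1)\text{ independent of }z. \tag{2.1}$$
The parameters $\alpha,\beta$ and $\sigma>0$ are unknown. The selection function $p(z,t)=\mathsf P(x=1\mid z,u=t)$ is any measurable function. Selection is called *monotone* if $p$ is non-decreasing in $z$.

Write $f,F$ for the standard normal density and distribution function, and $t_+,t_-$ for the positive and negative parts of $t$. Normalise the instrument as
$$w=\frac{z-\mathsf Ez}{\mathsf E(z-\mathsf Ez)_+},\qquad\text{so that}\qquad \mathsf Ew_+=\mathsf Ew_-=1 .$$
We call $\mathsf Ewx$, computed for clean observations, the *complier share*. For binary $z$ it equals $\mathsf P(x=1\mid z=1)-\mathsf P(x=1\mid z=0)$, the usual share of compliers under monotone selection.

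The *complier density* is $g(t)=f(t)\,\mathsf E\,w\,p(z,t)$. It may be signed, and it satisfies
$$|g|\le f,\qquad \int g=\mathsf Ewx. \tag{2.2}$$
Since $w$ has mean zero and is independent of $u$, every bounded measurable $\varphi$ satisfies
$$\mathsf E\,w\,\varphi(u,x)=\int g(t)\{\varphi(t,1)-\varphi(t,0)\}\,dt. \tag{2.3}$$

For $k>0$ put
$$\psi_k=2F(k)-1,\qquad \tau_k=\int_{-k}^kt^2f(t)\,dt=\psi_k-2kf(k),\qquad \varsigma_k^2=\tau_k/\psi_k .$$
The threshold has the equivalent forms
$$\pi_k=\mathsf P(\chi^2_3>k^2)=1-\tau_k=1-\psi_k+2kf(k)=\int\min\{f(t),f(k)\}\,dt. \tag{2.4}$$
It decreases continuously from $\pi_0=1$ to zero. For $0<\pi<1$, let $k_\pi$ solve $\pi_k=\pi$.

### 2.2 Procedures robust to outliers

The first procedure is Algorithm 2.1 of Jiao (2026), specialised to this model.

**Algorithm 2.1 (Iterated trimming).** Take a cut-off $k$ and initial values $(\hat\alpha_0,\hat\beta_0,\hat\sigma_0)$. For $m=0,1,\dots$:

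1. Put $v_i=1(|y_i-\hat\alpha_m-\hat\beta_mx_i|\le k\hat\sigma_m)$.
2. Solve $\sum_iv_i(1,z_i)'(y_i-\hat\alpha_{m+1}-\hat\beta_{m+1}x_i)=0$.
3. Put $\hat\sigma_{m+1}^2=\varsigma_k^{-2}\sum_iv_i(y_i-\hat\alpha_{m+1}-\hat\beta_{m+1}x_i)^2/\sum_iv_i$.

If the system is singular, keep the current values.

The second procedure gives a starting point when outliers are present.

**Algorithm 2.2 (Initial estimator).**

1. Let $\check\beta$ minimise $\sup_t|\sum_i(z_i-\bar z)1(y_i-bx_i\le t)|$ over $b$.
2. Let $\check\alpha$ be the median of $y_i-\check\beta x_i$, and $\check\sigma$ the interquartile range divided by $2F^{-1}(3/4)$.

The third clips residuals instead of deleting them.

**Algorithm 2.3 (Clipping).** Take $k=k_\pi$ and Huber's score $H(t)=\max\{-k,\min(t,k)\}$. Return the zero of
$$b\mapsto\sum_i(z_i-\bar z)H\{(y_i-\check\alpha-bx_i)/\check\sigma\}$$
nearest to $\check\beta$. If this is undefined, return $\check\beta$.

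Ties may be broken by any measurable rule.

## 3 The main results

### 3.1 Assumptions

**Assumption 3.1.** Let $0<\pi\le1$, $c\ge0$ and $0\le\epsilon\le1/2$. The data $(y_i,x_i,z_i)$ are i.i.d. with $x_i\in\{0,1\}$. Suppose:

(i) the scalar instrument has a fixed distribution with $0<\mathsf{Var}\,z<\infty$;

(ii) given $z$, an observation is an outlier with a probability $\epsilon'\in[0,\epsilon]$ that does not depend on $z$;

(iii) clean observations follow (2.1), with complier share at least $\pi$;

(iv) for outliers, $(y,x)$ has any distribution given $z$ such that $|y-\alpha-\beta x|>\sigma c$. When $c=0$ this restriction is dropped.

A *structure* is a choice of $\alpha,\beta,\sigma,p,\epsilon'$ and the outlier distribution. Let $\mathcal M=\mathcal M(\pi,c,\epsilon)$ be the set of structures satisfying the assumption. We say that $\beta$ is *identified* in $\mathcal M$ if structures with the same distribution of $(y,x,z)$ have the same $\beta$.

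Define the minimax risk and the minimax bias by
$$R_n(t)=\inf_{\hat\beta}\sup_{\mathcal M}\mathsf P(n^{1/2}|\hat\beta-\beta|>\sigma t),$$
$$B(\pi,c,\epsilon)=\inf\Big\{d>0:\ \inf_{\hat\beta}\sup_{\mathcal M}\mathsf P(|\hat\beta-\beta|>\sigma d)\to0\text{ as }n\to\infty\Big\}.$$
The infima over $\hat\beta$ cover all estimators. These may use $\pi,c,\epsilon$, the instrument distribution, and the normality of $u$.

The standardised error of the $m$th iterate is
$$\theta_m=(a_m,b_m,s_m)=(\hat\alpha_m-\alpha,\ \hat\beta_m-\beta,\ \hat\sigma_m-\sigma)/\sigma,$$
and $|\theta|$ denotes the maximum norm.

### 3.2 Above the threshold

For $\pi>\pi_k$ define
$$V_k=\frac{\tau_k\,\mathsf Ew^2}{(1-\epsilon)(\pi-\pi_k)^2}.$$
The first theorem needs neither smoothness nor monotonicity of selection.

**Theorem 3.1.** *Consider Algorithm 2.1 under Assumption 3.1. Suppose $\pi>\pi_k$, and either $\epsilon=0$ or $k<c$. There is $r=r(\pi,k,c)>0$ with the following property. If $\inf_{\mathcal M}\mathsf P(|\theta_0|\le r)\to1$ and $m_n/\log n\to\infty$, then $\sup_{m\ge m_n}|\theta_m|=O_{\mathsf P}(n^{-1/2})$ uniformly over $\mathcal M$, and for every $t>0$*
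$$\limsup_{n\to\infty}\ \sup_{\mathcal M}\ \mathsf P\Big(\sup_{m\ge m_n}n^{1/2}|\hat\beta_m-\beta|>\sigma t\Big)\le2F(-t/V_k^{1/2}).$$
*The condition on $\theta_0$ holds for full-sample 2SLS if $\epsilon=0$, and for Algorithm 2.2 if $\epsilon$ is small enough.*

The next theorem shows that this guarantee cannot be improved.

**Theorem 3.2.** *Suppose Assumption 3.1 holds with $c>0$ and $\pi>\pi_c$. There is $\epsilon_0=\epsilon_0(\pi,c)>0$ such that, for $0<\epsilon\le\epsilon_0$ and $t>0$,*
$$\limsup_{n\to\infty}R_n(t)\le2F(-t/V_c^{1/2}).$$
*This bound is approached by iterated trimming as $k\uparrow c$. If, in addition,*
$$(\pi-\pi_c)(\operatorname{ess\,sup}w-\operatorname{ess\,inf}w)\le\tau_c\,\mathsf Ew^2, \tag{3.1}$$
*then $R_n(t)\to2F(-t/V_c^{1/2})$.*

**Remark 3.1.** For a binary instrument the range of $w$ equals $\mathsf Ew^2$, so (3.1) always holds. For any other bounded instrument it holds when $\pi$ is close enough to $\pi_c$.

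### 3.3 At and below the threshold

**Theorem 3.3.** *Suppose Assumption 3.1 holds with $c\ge0$, $0<\pi<1$ and $\pi\le\pi_c$.*

*(a) For every $\epsilon>0$, $\mathcal M$ contains two structures with monotone selection, the same $\sigma$, different values of $\beta$, and the same distribution of $(y,x,z)$.*

*(b) As $\epsilon\downarrow0$ with $\pi$ fixed,*
$$B(\pi,c,\epsilon)=\frac{\epsilon}{f(k_\pi)}+O(\epsilon^2).$$
*Algorithm 2.3 attains this bias up to $O(\epsilon^2)$.*

Theorems 3.2 and 3.3 together give the exact boundary.

**Corollary 3.1.** *Let $c>0$. There is an $\epsilon>0$ for which $\beta$ is identified in $\mathcal M(\pi,c,\epsilon)$ if and only if $\pi>\mathsf P(\chi^2_3>c^2)$.*

**Remark 3.2.** The last form in (2.4) explains the threshold. Compliers of total mass $\pi_c$ can have the density $\min\{f,f(c)\}$, which is flat on $[-c,c]$. A small shift in their outcomes is then visible only in the tails, where outliers can imitate it.

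**Remark 3.3.** With $c=0$, part (b) gives the minimax bias for unrestricted outlier values and every $0<\pi<1$. As $\pi\to1$ the coefficient tends to $1/f(0)$, the value for a difference of two medians. As $\pi\to0$ it is asymptotic to $2\{2\log(1/\pi)\}^{1/2}/\pi$.

### 3.4 Failure of Algorithm 2.1 without outliers

With clean data and cut-off $c$, Theorem 3.1 covers every complier share above $\pi_c$. The threshold is sharp here too. Put
$$A=\int_{-c}^cg,\qquad \rho=\frac{c\{g(c)+g(-c)\}}{A}.$$
If $g$ is proportional to $f$, then $\rho$ is Jiao's autoregressive coefficient $2cf(c)/\psi_c<1$. In general it can exceed one.

**Theorem 3.4.** *Suppose Assumption 3.1 holds with $\epsilon=0$. Run Algorithm 2.1 with cut-off $c>0$, starting from full-sample 2SLS and its residual standard deviation.*

*(a) If $g$ is continuous at $\pm c$, $A>0$ and $\rho>1$, then for some $\delta>0$*
$$\mathsf P\Big(\sup_m|\hat\beta_m-\beta|\ge\sigma\delta\Big)\to1 .$$

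*(b) For every $0<\pi<\pi_c$ there is a structure with monotone selection and complier share exactly $\pi$ such that, for some $\delta,C>0$,*
$$\mathsf P\Big(\inf_{m\ge C\log n}|\hat\beta_m-\beta|\ge\sigma\delta\Big)\to1 .$$

The structure in (b) does not depend on $n$, so the instrument is strong in the usual asymptotic sense.

**Remark 3.4.** Part (a) applies to ordinary probit selection. Let $z$ be binary and $x=1(e>\gamma_z)$, where $(u,e)$ is standard bivariate normal with correlation $0.8$, independent of $z$. Choose $\gamma_0,\gamma_1$ so that the instrument raises take-up from 1% to 3%.

Compliers then have $e\ge1.88$, and $u\mid e\sim\mathsf N(0.8e,0.6^2)$. At $c=1.96$ we have $(c-0.8e)/0.6\le0.76$ for all of them. Since $f/F$ is decreasing,
$$\rho\ge\frac{1.96}{0.6}\,\frac{f(0.76)}{F(0.76)}>1.25 .$$

### 3.5 Efficiency comparison

At complier share $\pi$, infeasible 2SLS on the clean observations has asymptotic variance $\sigma^2\mathsf Ew^2/\{(1-\epsilon)\pi^2\}$. Its ratio to $\sigma^2V_c$ is $(1-\pi_c/\pi)^2/(1-\pi_c)$.

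**Table 3.1.** Best guaranteed efficiency for a binary instrument and small $\epsilon>0$. A dash means that $\beta$ is not identified in $\mathcal M$.

| $c$ | $\pi_c$ | $\pi=1$ | $\pi=0.75$ | $\pi=0.5$ | $\pi=0.3$ | $\pi=0.1$ |
|---|---|---|---|---|---|---|
| 1.645 | 0.439 | 0.561 | 0.306 | 0.026 | – | – |
| 1.960 | 0.279 | 0.721 | 0.547 | 0.271 | 0.007 | – |
| 2.576 | 0.084 | 0.916 | 0.860 | 0.754 | 0.564 | 0.026 |

The column $\pi=1$ equals the fixed point efficiency in Table 3.1 of Jiao (2026). In the present model, that efficiency can be guaranteed only under full compliance.

## 4 The trimming map and a decomposition of the normal density

The procedures are equivariant, so in analysing them we set $\alpha=\beta=0$ and $\sigma=1$, and replace $z$ by $w$. For $\theta=(a,b,s)$ let
$$v_\theta=1\{|y-a-bx|\le k(1+s)\}.$$
Let $T_n$ be one step of Algorithm 2.1, so that $\theta_{m+1}=T_n(\theta_m)$. Let $T(\theta)=(a',b',s')$ be the same step with sample averages replaced by clean expectations. Write $A=\int_{-k}^kg$.

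The first lemma holds uniformly over measurable selection functions.

**Lemma 4.1.** *Suppose $A\ge A_0>0$. There are $r_0,C>0$ and $q\in(0,1)$, depending only on $k$ and $A_0$, such that on $|\theta|\le r_0$ the map $T$ is $C$-Lipschitz, $T(0)=0$, and*
$$|Ab'-S(\theta)|\le C|b||\theta|,\qquad S(\theta)=k\int_a^{a+b}\{g(t+k+ks)+g(t-k-ks)\}\,dt, \tag{4.1}$$
$$\max(|a'|,|s'|)\le q\max(|a|,|s|)+C|b|. \tag{4.2}$$

The second compares the sample and population steps. Put $Z_n=n^{-1/2}\sum_iw_iy_i1(|y_i|\le k)$.

**Lemma 4.2.** *Suppose Assumption 3.1 holds, and either $\epsilon=0$ or $k<c$. In the second case, reduce $r_0$ so that $k+(k+2)r_0\le c$. Uniformly over structures with $A\ge A_0$,*
$$\Delta_n:=\sup_{|\theta|\le r_0}|T_n(\theta)-T(\theta)|=O_{\mathsf P}(n^{-1/2}).$$
*For any $r_n\to0$, uniformly also in $|\theta|\le r_n$, the slope coordinate of $T_n(\theta)-T(\theta)$ equals*
$$\frac{n^{-1/2}Z_n}{(1-\epsilon')A}+o_{\mathsf P}(n^{-1/2}). \tag{4.3}$$

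The third concerns the initial estimator.

**Lemma 4.3.** *There are $C,\epsilon_1>0$, depending only on $\pi$, such that for $\epsilon\le\epsilon_1$ the standardised error of Algorithm 2.2 is at most $C\epsilon+o_{\mathsf P}(1)$, uniformly over $\mathcal M(\pi,0,\epsilon)$.*

The last lemma is the construction behind Theorem 3.3. It divides the normal density among never-takers, always-takers and compliers. The first two groups are translates of one another. Shifting the third changes its density only in the tails.

**Lemma 4.4.** *Let $k>0$ and $h=k/(2N)$, with $N$ a sufficiently large integer. There are non-negative functions $\ell,g$ with*
$$f(t)=\ell(t+h)+\ell(t-h)+g(t),\qquad \int g\ge\pi_k,$$
*such that $D(y)=g(y+h)-g(y-h)$ has the following properties:*

*(a) $D\ge0$ for $y<0$, $D\le0$ for $y>0$, and $D=0$ for $|y|\le k-h$;*

*(b) $0<\int D_+=\int D_-\le2hf(k-2h)$.*

## 5 Conclusion and discussion

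In the model studied here, the cut-off should be chosen with the first stage in mind. Iterated trimming is safe against every selection mechanism when $\mathsf P(\chi^2_3>k^2)$ is below the complier share, provided the outliers are rare and separated from the cut-off. If outliers may occur anywhere beyond $k_\pi$, no estimator is consistent throughout the model, and clipping at $k_\pi$ has the smallest worst-case bias to first order.

These are worst-case statements. A particular data set with few compliers may be well behaved, and we draw no conclusion about the panel estimates of Acemoglu et al. (2019). Covariates, several instruments and heterogeneous effects are not covered. Two cases within the model remain open: the exact risk when (3.1) fails, and the behaviour of the iteration on clean data at exactly $\pi=\pi_c$.

## Appendix A. Proofs of the auxiliary results

The constant $C$ may change from line to line.

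**Proof of Lemma 4.1.** The step $T$ is a function of the moments
$$\mathsf E\,\xi v_\theta,\qquad \xi\in\{1,x,y,xy,y^2,w,wx,wy\}. \tag{A.1}$$
For $|\theta|,|\tilde\theta|\le1/2$, the event $v_\theta\ne v_{\tilde\theta}$ forces $y=u$ into a bounded non-random set of length $O(|\theta-\tilde\theta|)$. Since $u$ is independent of $w$ and $\mathsf E|w|=2$, the moments are Lipschitz in $\theta$, with a constant depending only on $k$.

At $\theta=0$ the moments with $\xi=y,w,wy$ vanish. The matrix $\mathsf E\,v_0(1,w)'(1,x)$ is then triangular with diagonal $\psi_k,A$, and the updated scale is one. Hence $T(0)=0$. Near these values the step is a smooth function of the moments, with derivatives bounded in terms of $k$ and $A_0$. So $T$ is Lipschitz.

The second estimating equation reads
$$\mathsf E\,wyv_\theta=a'\,\mathsf E\,wv_\theta+b'\,\mathsf E\,wxv_\theta .$$
By (2.2) and (2.3), $\mathsf E\,wv_\theta=O(|b|)$ and $\mathsf E\,wxv_\theta=A+O(|\theta|)$. With $\tilde k=k(1+s)$, they also give
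$$\mathsf E\,wyv_\theta=\int_a^{a+b}\{(t+\tilde k)g(t+\tilde k)-(t-\tilde k)g(t-\tilde k)\}\,dt=S(\theta)+O(|b||\theta|).$$
Since $a'=O(|\theta|)$ and $S(\theta)=O(|b|)$, we obtain $b'=O(|b|)$ and then (4.1).

If $b=0$, then $b'=0$. In that case $a'$ and $\varsigma_k(1+s')$ are the mean and standard deviation of a standard normal truncated to $[a-\tilde k,a+\tilde k]$. By symmetry, the Jacobian of the smooth map $(a,s)\mapsto(a',s')$ at zero is diagonal. Its entries are $2kf(k)/\psi_k$ and $k\,\partial_k\log\varsigma_k$.

Both entries are non-negative. The first is below one because $\tau_k>0$. For the second, $\varsigma_k^2/k^2$ is the second moment of the density proportional to $e^{-k^2t^2/2}$ on $[-1,1]$. Its derivative in $k$ is $-k\,\mathsf{Var}(t^2)<0$, so $k\,\partial_k\log\varsigma_k<1$.

This proves (4.2) for $b=0$ and small $r_0$. The Lipschitz property extends it to $b\ne0$. ∎

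**Proof of Lemma 4.2.** We use the following maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For a pointwise measurable VC-subgraph class with envelope $\bar\varphi$,
$$\mathsf E\sup_\varphi\Big|n^{-1/2}\sum_i(\varphi_i-\mathsf E\varphi_i)\Big|\le C(\mathsf E\bar\varphi^2)^{1/2}, \tag{A.2}$$
where $C$ depends only on the VC index.

For $|\theta|\le r_0$ no outlier is retained. The moments of the observed data are therefore $1-\epsilon'$ times those in (A.1). A common factor does not change the step.

The set $\{v_\theta=1\}$ is an intersection of two half-planes in $(y,x)$. So each class $\{\xi v_\theta\}$ is VC-subgraph, with envelope $C(1+|w|)$. Inequality (A.2) and the smoothness of the step give the bound on $\Delta_n$.

The class $\{\xi(v_\theta-v_0):|\theta|\le r_n\}$ has bounded VC index and envelope
$$C(1+|w|)\,1\{\,||y|-k|\le(k+2)r_n\}.$$
The second moment of this envelope is $O(r_n)$. Hence the centred sample moments at $\theta$ equal those at zero up to $o_{\mathsf P}(n^{-1/2})$.

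In terms of the moments $M_\xi$, the updated slope is
$$\frac{M_1M_{wy}-M_wM_y}{M_1M_{wx}-M_wM_x}.$$
At $\theta=0$ its only non-zero partial derivative is with respect to $M_{wy}$, and equals $1/\{(1-\epsilon')A\}$. A first order expansion gives (4.3). ∎

**Proof of Lemma 4.3.** Divide the criterion of Algorithm 2.2 by $n\mathsf E(z-\mathsf Ez)_+$. By (A.2) and (2.3), it is then within $\epsilon+o_{\mathsf P}(1)$ of $(1-\epsilon')Q(b)$, uniformly in $b$, where
$$Q(b)=\sup_t\Big|\int_t^{t+b}g\Big|.$$
Since $Q(0)=0$, we have $Q(\check\beta)\le4\epsilon+o_{\mathsf P}(1)$.

Choose $L$ with $2F(-L)=\pi/2$. By (2.2), the integral of $g$ over any interval containing $[-L,L]$ is at least $\pi/2$. One such interval consists of $\lceil2L/|b|\rceil$ intervals of length $|b|$. Thus
$$Q(b)\ge\frac\pi2\,\frac{|b|}{2L+|b|}.$$
For small $\epsilon$ this gives $|\check\beta|\le C\epsilon+o_{\mathsf P}(1)$.

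Each clean residual differs from $u_i$ by at most $|\check\beta|$, and the fraction of outliers is at most $\epsilon+o_{\mathsf P}(1)$. So the residual quartiles are within $C\epsilon+o_{\mathsf P}(1)$ of the normal quartiles. ∎

**Proof of Lemma 4.4.** Put $K=k-h$ and $d(y)=f(y+h)-f(y-h)$. The function $d$ is positive for $y<0$ and negative for $y>0$.

*1. A lattice sum.* Let $W(y)$ be the sum of $d$ over $(y+4h\mathbb Z)\cap[-K,K]$. It has period $4h$. Let $y_1$ and $y_2$ be the smallest and largest points in the sum, and let $\bar y=(y_1+y_2)/2$.

Taylor's theorem gives $d(y)=\tfrac12\{f(y+2h)-f(y-2h)\}+O(h^3)$. The sum has $O(1/h)$ terms and telescopes, so uniformly in $y$
$$W(y)=\tfrac12\{f(y_2+2h)-f(y_1-2h)\}+O(h^2)=-kf(k)\bar y+O(h^2).$$
The numbers $K-y_2$ and $K+y_1$ lie in $[0,4h)$. Since $2K=4hN-2h$, their sum is $2h$ or $6h$. They therefore differ by at most $2h$, which means $|\bar y|\le h$. Also $\bar y\equiv y\pmod{2h}$, so $|\bar y|$ is the distance from $y$ to $2h\mathbb Z$. It follows that
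$$\sup|W|\le hkf(k)+O(h^2),\qquad \int_0^{4h}|W|=2h^2kf(k)+O(h^3). \tag{A.3}$$

*2. Balancing the sum.* Define
$$U=\begin{cases}W_-&\text{on }[-K-4h,-K),\\ d&\text{on }[-K,K],\\ -W_+&\text{on }(K,K+4h],\\ 0&\text{elsewhere.}\end{cases}$$
The sum of $U$ over each lattice $y+4h\mathbb Z$ is $W_-+W-W_+=0$. On the two end intervals $|d|=2hkf(k)+O(h^2)$. By (A.3), for large $N$ the value $U(y)$ lies between $0$ and $d(y)$ for every $y$.

*3. The decomposition.* Put
$$\ell(y)=\sum_{j\ge0}U(y-2h-4jh),\qquad g(t)=f(t)-\ell(t+h)-\ell(t-h).$$
Along each lattice, $U$ is first non-negative, then non-positive, and sums to zero. Its partial sums are therefore non-negative. So $\ell$ is non-negative and bounded, with bounded support.

We have $\ell(y+2h)-\ell(y-2h)=U(y)$, which gives $D=d-U$. This proves (a). Along each lattice $t+2h\mathbb Z$, the function $g$ is thus first non-decreasing and then non-increasing. It tends to zero at both ends, so $g\ge0$.

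*4. The complier share.* Since $\int yU(y)\,dy=-4h\int\ell$, (A.3) gives
$$2\int\ell=\frac1{2h}\int|yU(y)|\,dy=\int_{-K}^Ky^2f(y)\,dy+hk^2f(k)+O(h^2)=\tau_k-hk^2f(k)+O(h^2).$$
Hence $\int g=1-2\int\ell\ge\pi_k$ for large $N$.

Finally, $\int D=0$, and $D=d\ne0$ in the far tails. Moreover,
$$\int D_+\le\int_{-\infty}^{-K}d=F(-k+2h)-F(-k)\le2hf(k-2h).$$
This proves (b). ∎

## Appendix B. Proofs of the main results

### B.1 Results above the threshold

**Proof of Theorem 3.1.** By (2.2) and (2.4),
$$A\ge A_0:=\pi-(1-\psi_k)=2kf(k)+\pi-\pi_k. \tag{B.1}$$
Using $|g|\le f$ in (4.1) gives
$$|b'|\le\{2kf(k)/A+C|\theta|\}|b|, \tag{B.2}$$
where $2kf(k)/A\le2kf(k)/A_0<1$.

Introduce the norm
$$\|\theta\|=|b|+\mu\max(|a|,|s|). \tag{B.3}$$
For small $\mu>0$, (B.2) and (4.2) give $\|T(\theta)\|\le q_1\|\theta\|$ on a small ball in this norm, with $q_1<1$. The ball and $q_1$ are the same for all structures. Choose $r$ so that the ball contains $\{|\theta|\le r\}$.

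By Lemma 4.2, with probability tending to one the iterates remain in the ball, and
$$\|\theta_m\|\le q_1^m\|\theta_0\|+C\Delta_n\qquad\text{for all }m.$$
Hence $\sup_{m\ge m_n/2}|\theta_m|=O_{\mathsf P}(n^{-1/2})$.

Apply (B.2) and (4.3) with $r_n=n^{-1/3}$. Uniformly in $m\ge m_n/2$,
$$n^{1/2}|b_{m+1}|\le\frac{2kf(k)}A\,n^{1/2}|b_m|+\frac{|Z_n|}{(1-\epsilon')A}+o_{\mathsf P}(1).$$
Summing the geometric series and using (B.1),
$$\sup_{m\ge m_n}n^{1/2}|b_m|\le\frac{|Z_n|}{(1-\epsilon')(\pi-\pi_k)}+o_{\mathsf P}(1).$$
The distribution of $Z_n$ depends on the structure only through $\epsilon'$. By Lindeberg's theorem it approaches $\mathsf N\{0,(1-\epsilon')\tau_k\mathsf Ew^2\}$ uniformly in $\epsilon'\le\epsilon$. This proves the bound.

If $\epsilon=0$, full-sample 2SLS and its scale estimate are uniformly consistent. Indeed, the relevant sample moments converge uniformly by Chebyshev's inequality, and $\mathsf Ewx\ge\pi$. The claim for Algorithm 2.2 follows from Lemma 4.3. ∎

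**Proof of Theorem 3.2.**

*1. Upper bound.* Fix $k_1<c$ with $\pi_{k_1}<\pi$. Choose $\epsilon_0$ so that Algorithm 2.2 is a valid start in Theorem 3.1 with cut-off $k_1$. After $m_n$ steps all three estimates are uniformly consistent. They are therefore a valid start for every cut-off $k\in(k_1,c)$. Theorem 3.1 gives $\limsup R_n(t)\le2F(-t/V_k^{1/2})$. Let $k\uparrow c$.

*2. A family of clean distributions.* Put
$$\kappa=\frac{\pi-\pi_c}{\tau_c\mathsf Ew^2},\qquad M=\{f-f(c)\}_+ .$$
Then $\int M=\tau_c$. By (3.1) there is $\bar p\in[0,1]$ such that $\lambda=\bar p+\kappa w\in[0,1]$ almost surely.

For small $|\delta|$, take $(\alpha,\beta,\sigma)=(-\bar p\delta,\delta,1)$ and write
$$\mu_x=(x-\bar p)\delta,\qquad M_\delta(y)=M(y)(1+\delta\kappa wy).$$
Define the clean density of $(y,x)$ given $z$ as follows.

| | $x=0$ | $x=1$ |
|---|---|---|
| $w>0$ | $(1-\lambda)M_\delta(y)$ | $f(y-\mu_1)-(1-\lambda)M_\delta(y-\delta)$ |
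| $w\le0$ | $f(y-\mu_0)-\lambda M_\delta(y+\delta)$ | $\lambda M_\delta(y)$ |

The entries are non-negative for small $|\delta|$, because $w$ is bounded and $f-M=\min\{f,f(c)\}$ is bounded away from zero on compact sets.

In either row, evaluate the entries at $y=t+\mu_x$ and add. Since $\mu_1-\mu_0=\delta$, the sum is $f(t)$. So (2.1) holds.

As $M$ is even, $\int M_\delta=\tau_c$. Thus $\mathsf P(x=1\mid z)=\pi_c1(w>0)+\lambda\tau_c$, and the complier share is $\pi_c+\kappa\tau_c\mathsf Ew^2=\pi$.

*3. The score at $\delta=0$.* On $|y|<c$ we have $M'(y)=-yf(y)$. The derivative in $\delta$ of the upper right entry is therefore
$$(1-\bar p)yf-(1-\lambda)yf-(1-\lambda)\kappa wyM=\kappa wy\{f-(1-\lambda)M\}.$$
Similarly, the derivative of the lower left entry is $\kappa wy(f-\lambda M)$. So the score is $\kappa wy$ in all four cells. On $|y|>c$, all the mass has $x=1(w>0)$ and the score is $(x-\bar p)y$.

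*4. The outliers.* For small $\gamma>0$, let $J=\{y:c+\gamma<|y|<1/\gamma\}$, with length $|J|$. Take $\epsilon'=\epsilon$. Give the outliers $x=1(w>0)$ and the outcome density
$$1_J(y)\Big\{\frac1{|J|}-\frac{1-\epsilon}{\epsilon}\,\delta(x-\bar p)yf(y)\Big\}.$$
For small $|\delta|$ this is a probability density, and $|y-\mu_x|>c$ on $J$. The structure thus belongs to $\mathcal M$. The outliers cancel the score of the observed density on $J$.

*5. Lower bound.* The observed family is differentiable in quadratic mean at zero. The difference quotients of its square root converge almost everywhere, so it suffices to dominate them in $L^2$. In the two cells proportional to $M_\delta(y)$, they are bounded by $CM^{1/2}$. In the other two cells, the density is Lipschitz in $\delta$ and bounded away from zero on $|y|\le1/\gamma$, and it is a multiple of a normal location density elsewhere.

The Fisher information $I_\gamma$ satisfies
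$$0\le I_\gamma-(1-\epsilon)\kappa^2\tau_c\mathsf Ew^2\le\int_{|y|>c,\ y\notin J}y^2f(y)\,dy .$$
Hence $I_\gamma\to1/V_c$ as $\gamma\downarrow0$.

We apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). For a family differentiable in quadratic mean with information $I>0$, and any bowl-shaped loss in $n^{1/2}(\hat\delta-\delta)$, it bounds the lower limit of the maximal risk of any estimator from below by the expected loss under $\mathsf N(0,1/I)$. The loss $1(|\cdot|>t)$ gives $\liminf R_n(t)\ge2F(-tI_\gamma^{1/2})$. Let $\gamma\downarrow0$. ∎

### B.2 Results at and below the threshold

**Proof of Theorem 3.3.** Put $k=k_\pi$, so that $k\ge c$.

*1. Two clean structures.* Take $h,\ell,g,D$ from Lemma 4.4. For $e=\pm1$, set $(\alpha,\beta,\sigma)=(-eh,2eh,1)$. Independently of $z$, draw a type and an error according to the following table.

| Type | Treatment | Sub-density of $u$ |
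|---|---|---|
| Never-taker | $x=0$ | $\ell(t-eh)$ |
| Always-taker | $x=1$ | $\ell(t+eh)$ |
| Complier | $x=1(w>0)$ | $g(t)$ |

The error is standard normal, selection is monotone, and the complier share is $\int g\ge\pi$. In both structures, never-takers and always-takers each have outcome sub-density $\ell(y)$.

*2. Matching the distributions.* Fix $z$. For compliers, $\alpha+\beta x$ equals $-h$ in one structure and $h$ in the other. Their outcome sub-densities are $g(y+h)$ and $g(y-h)$ respectively.

Put $\eta=\int D_+$ and $\epsilon'=\eta/(1+\eta)$. At this $z$, give the first structure outliers with outcome density $D_-/\eta$, and the second $D_+/\eta$. All outliers have $x=1(w>0)$. Since $\epsilon'/\eta=1-\epsilon'$ and
$$g(y+h)+D_-(y)=g(y-h)+D_+(y),$$
the two observed distributions coincide.

By Lemma 4.4(a), outliers in the first structure have residual $y+h>k$, and those in the second have $y-h<-k$. Both structures thus belong to $\mathcal M$ as soon as $2hf(k-2h)\le\epsilon$. Their slopes are $\pm2h$. This proves (a).

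*3. Lower bound.* If $d<2h$, no estimate is within $d$ of both slopes. So every estimator errs by more than $d$ with probability at least $1/2$ under one of the two structures. Hence $B\ge2h$.

Take the smallest admissible $N$ with $2hf(k-2h)\le\epsilon$. Consecutive values of $h=k/(2N)$ differ by $O(h^2)$, so $2h=\epsilon/f(k)+O(\epsilon^2)$.

*4. Upper bound.* We work uniformly over the larger class $\mathcal M(\pi,0,\epsilon)$, with the normalisation of §4. By Lemma 4.3, with probability tending to one the initial errors $a$, $\check\beta$ and $s$ are at most $C_1\epsilon$ in absolute value.

Let $G_n(b)$ be the function in Algorithm 2.3 divided by $n\mathsf E(z-\mathsf Ez)_+$. We have $|H|\le k$ and $\mathsf E|w|=2$. By (A.2), uniformly in $|\theta|\le1/2$,
$$|G_n(b)-(1-\epsilon')G(\theta)|\le2k\epsilon+o_{\mathsf P}(1),$$
where $G$ is the clean expectation. By (2.3),
$$G(\theta)=-\frac1{1+s}\int_a^{a+b}\int_{|t-v|\le k(1+s)}g(t)\,dt\,dv .$$
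The inner integral is at least $\pi-(1-\psi_k)-C|\theta|=2kf(k)-C|\theta|$. Hence
$$-\operatorname{sign}(b)\,G(\theta)\ge|b|\{2kf(k)-C|\theta|\}.$$

Put $C_2=2C_1+2/f(k)$ and $b^*=\epsilon/f(k)+C_3\epsilon^2$. Take $C_3$ large and then $\epsilon$ small. With probability tending to one, $G_n(b)$ has the sign opposite to $b$ whenever $b^*\le|b|\le C_2\epsilon$.

By continuity, $G_n$ has a zero in $[-b^*,b^*]$. The zero nearest to $\check\beta$ therefore has absolute value at most $2|\check\beta|+b^*\le C_2\epsilon$, so it also lies in $[-b^*,b^*]$. This proves (b). ∎

**Proof of Corollary 3.1.** If $\pi>\pi_c$, the proof of Theorem 3.2 gives a consistent estimator for small $\epsilon$, which implies identification. Otherwise apply Theorem 3.3(a). ∎

### B.3 Results for Algorithm 2.1 without outliers

**Proof of Theorem 3.4.** Use Lemmas 4.1 and 4.2 with $k=c$. Steps 1 and 2 prove (a). Steps 3 to 5 prove (b).

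*1. Growth at the root-$n$ scale.* By (4.1) and the continuity of $g$ at $\pm c$, we have $b'=\{\rho+o(1)\}b$ as $\theta\to0$. For fixed $m$, $\theta_m=O_{\mathsf P}(n^{-1/2})$. So (4.3) gives
$$n^{1/2}b_{m+1}=\rho\,n^{1/2}b_m+Z_n/A+o_{\mathsf P}(1),\qquad n^{1/2}b_0=\frac{n^{-1/2}\sum_iw_iu_i}{\int g}+o_{\mathsf P}(1).$$
Thus $n^{1/2}b_m$ is asymptotically normal with mean zero. Observations with $|u_i|>c$ do not enter $Z_n$, so they have the coefficient $\rho^m/\int g\ge\rho^m$. The asymptotic variance is therefore at least $\rho^{2m}\pi_c\mathsf Ew^2$, which diverges with $m$.

*2. Escape.* Fix $1<\rho_1<\rho_2<\rho$. Choose $r_2\le r_0$ so that $|b'|\ge\rho_2|b|$ on $|\theta|\le r_2$. With $C,q$ from (4.2), choose $0<\delta_1\le r_2$ so that $C\delta_1\le(1-q)r_2/3$.

Let $\gamma>0$. By step 1 and Lemma 4.2 there is a fixed $m_0$ such that, for large $n$, with probability at least $1-\gamma$,
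$$|b_{m_0}|\ge\max\Big\{n^{-1/2},\frac{\Delta_n}{\rho_2-\rho_1}\Big\},\qquad|\theta_{m_0}|\le r_2,\qquad\Delta_n\le\frac{(1-q)r_2}3 .$$
From $m_0$ onwards, as long as $|b_m|<\delta_1$, (4.2) keeps $\max(|a_m|,|s_m|)\le r_2$. During this time
$$|b_{m+1}|\ge\rho_2|b_m|-\Delta_n\ge\rho_1|b_m| .$$
So for large $n$, $|b_m|\ge\delta_1$ for some $m\le\log n/\log\rho_1$. As $\gamma$ is arbitrary, this has probability tending to one. This proves (a).

*3. The example.* Let $g_c=\min\{f,f(c)\}$ and $\vartheta_0=\pi/\pi_c<1$. For $0<\nu<r<c/2$, let $j(t)$ be the continuous, piecewise linear function of the distance $||t|-c|$ that equals

- $1$ at distance $0$;
- $\vartheta/4$ at distances in $[\nu,r]$;
- $\vartheta$ at distances of at least $2r$.

The integral $\int jg_c$ is affine in $\vartheta$. Its slope is $\pi_c+O(r)$ and its intercept is $O(r)$. So it equals $\pi$ for some $\vartheta=\vartheta_0+O(r)$, uniformly in $\nu$. For small $r$ this value lies in $(0,1)$.

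Set $p(z,t)=j(t)1(w>0)$. Selection is monotone, $g=jg_c$, and the complier share is $\pi$. Also $A=2cf(c)\vartheta_0+O(r)$. Fix $r$ so small that, for every $\nu<r$,
$$A\ge cf(c)\vartheta_0,\qquad\rho=\frac{2cf(c)}A>1,\qquad\frac A8\le2c\,\frac\vartheta4\,g_c(t)\le\frac A3\quad\text{when }||t|-c|\le r .$$

*4. The iterates are trapped.* If $(c+2)|\theta|\le r$, the last inequalities give
$$A|b|/8\le|S(\theta)|\le A|b|/3+4cf(c)\nu .$$
By (4.1), on a neighbourhood of zero that does not depend on $\nu$,
$$|b|/10\le|b'|\le|b|/2+C\nu .$$
Combine this with (4.2), using the norm (B.3) with small $\mu$. On a ball inside that neighbourhood,
$$\|T(\theta)\|\le q_1\|\theta\|+C\nu,$$
where the ball, $C$ and $q_1<1$ do not depend on $\nu$.

Now fix $\nu$ so small that $T$ maps the ball into a strictly smaller concentric ball. With probability tending to one, all iterates stay in the ball, and
$$|b_{m+1}|\ge|b_m|/10-\Delta_n\qquad\text{for all }m. \tag{B.4}$$

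*5. The iterates do not return.* Take $r_2,\delta_1,\rho_2$ from step 2 for this structure. Choose an integer $L$ with $q^Lr_0\le r_2/3$, and put $\delta=20^{-L-1}\delta_1$. With probability tending to one,
$$\Delta_n\le\min\{\delta,\ (\rho_2-1)\delta,\ (1-q)r_2/3\}.$$

Suppose $|b_m|\ge\delta_1$, and consider the following run of iterates with $|b_{m+l}|<\delta_1$, $l=1,2,\dots$. For $l\le L+1$, (B.4) gives $|b_{m+l}|\ge20^{-l}\delta_1\ge\delta$.

For $l\ge L+1$ within the run, (4.2) gives
$$\max(|a_{m+l}|,|s_{m+l}|)\le q^{l-1}r_0+\frac{C\delta_1+\Delta_n}{1-q}\le r_2 .$$
By induction, $|b_{m+l+1}|\ge\rho_2|b_{m+l}|-\Delta_n\ge|b_{m+l}|\ge\delta$ for the rest of the run.

Thus, once $|b_m|$ has reached $\delta_1$, it never falls below $\delta$. By step 2 it reaches $\delta_1$ within $\log n/\log\rho_1$ steps, with probability tending to one. This proves (b). ∎
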